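\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\av}[1]{\|#1\|_{(n)}}

\title{Sums of functions of distances are dense\\ but admit no superposition theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cloninger and Klock proposed the sums $\sum_{\ell=1}^M g_\ell(\dist(x,\CC_\ell))$ as a model for functions of low complexity on $[0,1]^D$. We ask whether every function has this form, as in Kolmogorov's superposition theorem, once the closed sets $\CC_\ell$ and the continuous functions $g_\ell$ may be chosen freely. Sums of two terms are already dense. Nevertheless, a generic continuous function is not a finite sum on any open set, whichever norm defines the distance. For the Euclidean norm the same holds for a generic $C^1$ function, and for a generic $C^\infty$ function if $D=2$ or if the medial axes are nowhere dense. When the sets are $d$-dimensional manifolds of large reach and the $g_\ell$ are polynomially bounded in $M$, we show that the optimal approximation rate for $C^s$ functions is $M^{-s/(D-d)}$, up to logarithmic factors.
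\end{abstract}

\section{Introduction}

A common explanation for the success of deep networks in high dimensions is that targets of interest factor through simple feature maps. Cloninger and Klock \cite{CK} analyzed two geometric instances of this idea. Their first class consists of functions of the projection onto a manifold. Their second class consists of the sums
\begin{equation}\label{eq:model}
f(x)=\sum_{\ell=1}^M g_\ell\big(\dist(x,\CC_\ell)\big),\qquad x\in[0,1]^D,
\end{equation}
with H\"older functions $g_\ell$ and low-dimensional sets $\CC_\ell$. Projection models and smooth compositions have since been studied in depth, see \cite{WM,NL} for recent results. Single terms of \eqref{eq:model} are also known as sleeve functions \cite{Ke}.

Formula \eqref{eq:model} has the shape of Kolmogorov's superposition theorem \cite{Ko}. That theorem provides continuous inner functions $\phi_1,\ldots,\phi_{2D+1}$ such that every continuous $f$ on the cube equals $\sum_\ell g_\ell\circ\phi_\ell$ for some continuous outer functions $g_\ell$. Fridman \cite{Fr} showed that the inner functions can be taken Lipschitz; see \cite{La,SCTW} for later variants. Distance functions are Lipschitz, and they may fail to be differentiable on a dense set. It is therefore natural to ask whether the form \eqref{eq:model} restricts $f$ at all, or whether the model owes its low complexity entirely to the regularity imposed on $g_\ell$ and $\CC_\ell$.

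The quantitative version of the question asks how many terms are needed to approximate a function of smoothness $s$. The answer is known for some finite-dimensional families of inner functions. Sums of $M$ ridge functions, or of $M$ radial functions, have the optimal $L_2$ rate $M^{-s/(D-1)}$ \cite{Ma99,Ma03}. Sums of $M$ functions of $d$ linear forms have the rate $M^{-s/(D-d)}$ \cite{GSSV}. We know of no treatment of either question for distances to general sets.

\subsection{Limitations of the classical obstructions}

\paragraph{Entropy of smooth superpositions}
Vitushkin \cite{Vi} showed that smooth functions cannot in general be composed from equally smooth functions of fewer variables. This can be proved by comparing metric entropies in the uniform norm \cite{KT}. The comparison needs a modulus of continuity for the outer functions. It also cannot produce a $C^\infty$ counterexample if the building blocks have finite smoothness, because their entropy then exceeds that of the targets.

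\paragraph{Fixed inner functions}
Vitushkin and Henkin \cite{VH} allow arbitrary continuous outer functions. They show that linear superpositions with \emph{fixed} $C^1$ inner functions are nowhere dense, and therefore miss some polynomial. In \eqref{eq:model} the inner functions need not be $C^1$, and they may depend on $f$. The conclusion of Vitushkin and Henkin is in fact false here, by Proposition \ref{prop:two} below.

\subsection{Contribution}

\paragraph{Exact representation}
We prove that distances induced by a norm admit no superposition theorem, even if the sets and the number of terms depend on the target. For the Euclidean norm there are $C^1$ counterexamples in every dimension $D\ge2$ and $C^\infty$ counterexamples in the plane, with no assumption on the closed sets. For $D\geq3$, our $C^\infty$ statement requires the medial axes to be nowhere dense.

\paragraph{Approximation with few terms}
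Two finite sets and affine outer functions suffice to approximate any continuous function. If instead the sets are $d$-dimensional manifolds whose tubular neighborhoods contain the domain, then the optimal rate is $M^{-s/(D-d)}$ up to logarithms. The lower bound uses a bound on the size of the outer functions, but nothing about their modulus of continuity.

The negative results come from measuring entropy through $n^D$ local averages instead of the uniform norm. Away from the medial axis, the averages of one term of \eqref{eq:model} are determined to any polynomial precision by $n^{D-1}\operatorname{polylog}(n)$ bits, however rough the term is.

\subsection{Organization of the paper}
Sections \ref{sec:exact} and \ref{sec:approx} state the results on representation and on approximation. Section \ref{sec:prep} develops the entropy tools, which are applied in Sections \ref{sec:proof1} and \ref{sec:proof2}. Section \ref{sec:concl} lists what remains open. The density result is proved in the Appendix.

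\subsection{Notation}
Throughout, $D\geq2$, $\Omega=[0,1]^D$ and $[M]=\{1,\ldots,M\}$. We write $|\cdot|$ for the Euclidean norm and $B_r(x)$ for open Euclidean balls. The distance to a nonempty closed set $\CC\subseteq\R^D$ is denoted by $\rho_\CC$. It is Euclidean unless another norm is specified. The medial axis $\Med(\CC)$ is the set of points with more than one nearest point in $\CC$. Elsewhere, $\pi_\CC$ denotes the nearest point. The reach of $\CC$ is its distance to $\Med(\CC)$. The constants $c,C>0$, and those hidden in $\lesssim$, may depend on $D$ and on all quantities declared to be fixed.

\section{Main result: exact representation}\label{sec:exact}

\begin{definition}
A \emph{distance sum} with $M$ terms is a function $\sum_{\ell=1}^M g_\ell\circ\rho_{\CC_\ell}$, where the sets $\CC_\ell\subseteq\R^D$ are nonempty and closed and the functions $g_\ell:[0,\infty)\to\R$ are continuous. A function on $\Omega$ is \emph{locally representable} if it agrees with a distance sum on some nonempty open subset of $\Omega$.
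\end{definition}

For metrics induced by norms, distance sums include Class 2 of \cite{CK}, since powers of the distance can be absorbed into $g_\ell$. We have dropped the H\"older condition, the packing condition, and the requirement $\CC_\ell\subseteq\Omega$.

\begin{theorem}\label{thm:exact}\

\noindent 1) For every norm on $\R^D$, the locally representable functions are meager in $C(\Omega)$.

\noindent 2) For the Euclidean norm, they are meager in $C^1(\Omega)$.

\noindent 3) For the Euclidean norm and $D=2$, they are meager in $C^\infty(\Omega)$. The same is true for $D\geq3$ if only sets with nowhere dense medial axis are allowed.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof1}.
\end{proof}

By Baire's theorem, the functions that are not locally representable are dense in each of these spaces. The extra condition in part 3) holds for finite sets, convex sets, semialgebraic sets, and smooth compact submanifolds; see \cite{MM} for the last case.

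\begin{remark}
The model in \cite{CK} permits general metrics, and part 1) fails for some metrics that are bi-Lipschitz equivalent to a norm. Take Fridman's Lipschitz inner functions $\phi_1,\ldots,\phi_{2D+1}$, rescaled to map $\Omega$ into $[1,2]$, and distinct points $z_\ell\notin\Omega$. Extend the $\phi_\ell$ to Lipschitz functions on $\R^D$ with $\phi_\ell(z_\ell)=0$ and $\phi_k(z_\ell)=1$ for $k\ne\ell$. For small $c>0$, the metric
\[
\mathrm m(x,y)=\max\big\{c|x-y|,\ \max_\ell|\phi_\ell(x)-\phi_\ell(y)|\big\}
\]
satisfies $\mathrm m(\cdot,z_\ell)=\phi_\ell$ on $\Omega$. Every continuous function is then a sum of $2D+1$ functions of distances to single points.
\end{remark}

\section{Main result: approximation with few terms}\label{sec:approx}

Without geometric constraints, the number of terms needed for approximation depends neither on the accuracy nor on the dimension.

\begin{proposition}\label{prop:two}
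For every $f\in C(\Omega)$ and $\varepsilon>0$ there are finite sets $\CC_1,\CC_2\subset\R^D$ and numbers $a,b$ such that
\[
\sup_{x\in\Omega}\big|f(x)-a\big(\rho_{\CC_1}(x)+\rho_{\CC_2}(x)\big)-b\big|\le\varepsilon.
\]
Distance sums with one term are not dense in $C(\Omega)$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

The sets in this construction have tiny reach. We now rule this out in the way \cite{CK} does for projections, by placing the domain inside a tube around each set. Fix $d\in[D-1]$, $r\geq3D$ and an integer $s\geq1$.

\begin{definition}
A closed set $\CM\subset\R^D$ is \emph{admissible} if it is a $d$-dimensional $C^2$ submanifold without boundary, its reach is at least $2r$, and $\rho_\CM\le r$ on $\Omega$. We set
\[
E(M,\Lambda)=\sup_{\N{f}_{C^s(\Omega)}\le1}\ \inf\ \Big\|f-\sum_{\ell=1}^M g_\ell\circ\rho_{\CM_\ell}\Big\|_{L_\infty(\Omega)},
\]
where the infimum is over admissible $\CM_\ell$ and continuous $g_\ell$ with $|g_\ell|\le\Lambda$.
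\end{definition}

\begin{theorem}\label{thm:rate}
Let $A=D^2+D+1$. For all $M,\Lambda\geq2$,
\begin{equation}\label{eq:lower}
E(M,\Lambda)\gtrsim\big(M\log^A(M\Lambda)\big)^{-s/(D-d)}.
\end{equation}
If $\Lambda\geq M^{s+4}$, then also
\begin{equation}\label{eq:upper}
E(M,\Lambda)\lesssim M^{-s/(D-d)}.
\end{equation}
The bound \eqref{eq:lower} persists if each term may be multiplied by $a_\ell\circ\pi_{\CM_\ell}$, for any Borel function $a_\ell:\CM_\ell\to[-1,1]$. Without such factors, and with only affine subspaces $\CM_\ell$ allowed, \eqref{eq:lower} holds with $D-1$ in place of $D-d$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof2}.
\end{proof}

Thus curves give the exponent of ridge and radial functions, while hypersurfaces give the exponent $s$ in every dimension. The theorem also separates the two feature maps of \cite{CK}. For distances and $d\geq2$, curved manifolds are strictly better than flat ones. For projections, which correspond to constant $g_\ell$, curved manifolds do not improve on the exponent that linear maps attain in \cite{GSSV}.

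\section{Preparatory material: entropy of local averages}\label{sec:prep}

We first record some known facts. For $x\notin\CC$, let $N_\CC(x)$ be the set of unit vectors $(x-z)/\rho_\CC(x)$, where $z$ runs over the nearest points of $x$ in $\CC$.

\begin{lemma}\label{lem:dist}
Let $\rho=\rho_\CC$ be a Euclidean distance function and let $x\notin\CC$.

\noindent 1) The function $\rho$ is differentiable at $x$ if and only if $x\notin\Med(\CC)$, and then $N_\CC(x)=\{\nabla\rho(x)\}$. The map $N_\CC$ is upper semicontinuous.

\noindent 2) If $\rho\geq1/R$ on a convex set, then $\rho-R|\cdot|^2/2$ is concave there. In particular, $\nabla\rho$ has locally bounded variation outside $\CC$.

\noindent 3) Suppose an open ball $V\ni x$ misses $\CC\cup\Med(\CC)$, and let $\nu=\nabla\rho(x)$. Then $\rho(x+t\nu)=\rho(x)+t$ and $\nabla\rho(x+t\nu)=\nu$ whenever $x+t\nu\in V$.

\noindent 4) If $x\in\Med(\CC)$ and $N_\CC(x)$ is not the whole unit sphere, then a nonconstant Lipschitz arc in $\Med(\CC)$ starts at $x$.
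\end{lemma}
\begin{proof}
For 1) and 2) see \cite[Chapters 2 and 3]{CS}. Part 3) follows from \cite[Theorem 4.8(6)]{Fe}. Part 4) is the propagation theorem of \cite{AC}, see also \cite[Sections 4.2 and 4.4]{CS}.
\end{proof}

The \emph{$\varepsilon$-entropy} of a class is the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover it.

\begin{lemma}[\cite{KT,Br}]\label{lem:classical}
Consider uniformly bounded functions on a fixed $k$-dimensional cube, with the uniform norm, and let $\varepsilon\le1\le L$. The $\varepsilon$-entropy is $\lesssim(L/\varepsilon)^k$ for the $L$-Lipschitz functions. It is $\lesssim\varepsilon^{-k/2}$ for a bounded subset of $C^2$, and also for the concave functions with a fixed Lipschitz bound.
\end{lemma}

Fix $\varphi\in C_c^\infty((0,1)^D)$ with $\varphi\geq0$, $\int\varphi=1$ and
\begin{equation}\label{eq:gevrey}
\N{\partial^\gamma\varphi}_\infty\le C^{|\gamma|+1}(|\gamma|!)^2\quad\text{for all multi-indices }\gamma.
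\end{equation}
Such a function exists by \cite[Theorem 1.3.5]{Ho}. Fix a closed cube $Q\subseteq\Omega$. For $n\geq2$, divide $Q$ into $n^D$ congruent cubes, and let $\varphi_i$ be the rescaled copy of $\varphi$ on the $i$-th cube with $\int\varphi_i=1$. Define the seminorm
\[
\av{u}=n^{-D}\sum_i\Big|\int u\varphi_i\Big|\le\N{u}_{L_\infty(Q)}.
\]
We write $H_n(\CK,\eta)$ for the $\eta$-entropy of a class $\CK$ in this seminorm.

\begin{lemma}\label{lem:count}
Fix an integer $s\geq0$ and $\delta>0$. Let $\CK$ be a class of bounded Borel functions on $Q$, and let $f_0\in C(\Omega)$. Set $\eta=cn^{-s}$, with $c=c(Q,s,\delta)$ small. Suppose that for each $b\in C^\infty(\Omega)$ with $\N{b}_{C^s}<\delta$, the function $f_0+b$ is within $\eta/8$ of a sum of $M$ elements of $\CK$, uniformly on $Q$. Then
\[
M\,H_n\big(\CK,\eta/(4M)\big)\geq n^D/8.
\]
\end{lemma}
\begin{proof}
For $\sigma\in\{\pm1\}^{n^D}$ let $b_\sigma=\eta\sum_i\sigma_i\varphi_i/\N{\varphi_i}_{L_2}^2$. Then $\int b_\sigma\varphi_i=\eta\sigma_i$ and $\N{b_\sigma}_{C^s}\le C\eta n^s<\delta$. The sums of $M$ elements of $\CK$ are covered by $\exp(MH_n(\CK,\eta/(4M)))$ sets of diameter at most $\eta/4$. If the approximants of $f_0+b_\sigma$ and $f_0+b_{\sigma'}$ lie in the same set, then $\av{b_\sigma-b_{\sigma'}}\le\eta/2$. So $\sigma$ and $\sigma'$ differ in at most $n^D/4$ places. By Hoeffding's inequality, each set accounts for at most a fraction $\exp(-n^D/8)$ of the sign vectors.
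\end{proof}

Our main tool concerns mixtures of one radial profile, placed on a low-dimensional family of affine subspaces. Fix $m,e\in[D-1]$ and $R\geq1$, and identify $\R^D\times\R^{D\times m}$ with $\R^p$, so that $p\le D^2$. For $\Lambda\geq2$, let $\CR_\Lambda$ consist of the bounded Borel functions $u$ on $Q$ such that
\begin{equation}\label{eq:mixture}
\int_Q u\psi=\sum_{|\beta|\le D}\int_Z\int_{w\in\R^m,\,|w|\le R}\psi(y+Bw)\,w^\beta g(|w|)\,dw\,d\mu_\beta(y,B)
\end{equation}
for all continuous $\psi$ supported in $Q$. The data $g,\mu_\beta,Z$ may depend on $u$, subject to the following conditions.
\begin{itemize}
\item The function $g$ is Borel and $|g|\le\Lambda$.
\item The signed measures $\mu_\beta$ have total variation at most $R$.
\item The set $Z\subseteq[-R,R]^p$ meets at most $Rh^{-e}$ cells of the grid $h\Z^p$, for every $h\in(0,1]$.
\end{itemize}

\begin{proposition}\label{prop:moments}
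For $\eta\in(0,1]$ we have $H_n(\CR_\Lambda,\eta)\lesssim n^e\log^A(n\Lambda/\eta)$.
\end{proposition}

The proof matches local moments, a device familiar from entropy bounds for Gaussian mixtures \cite{GV}. Here the moments of the geometry and those of the profile can be stored separately, so their numbers add instead of multiplying.

\begin{proof}
Let $k=\lceil K\log(n\Lambda/\eta)\rceil$ and $h=1/(Knk)$, where $K$ is a large constant. Write $w=tv$ with $t\in[0,R]$ and $|v|=1$. Split $[0,R]$ into $\lceil R/h\rceil$ intervals $I$ of length at most $h$, and cover $[-R,R]^p$ by half-open grid cells $G$ of side $h$.

For $(y,B)\in G$ and $t\in I$, the point $y+tBv$ lies within $Ch$ of the point $x_{G,I,v}$ obtained from the centers of $G$ and $I$. In \eqref{eq:mixture} with $\psi=\varphi_i$, replace $\varphi_i$ by its Taylor polynomial of degree $k-1$ at $x_{G,I,v}$. By \eqref{eq:gevrey}, the pointwise error is at most
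\[
Cn^D(Cnh)^k\,k!\le Cn^D(Cnhk)^k\le Cn^D2^{-k}.
\]
For large $K$, the integral therefore changes by at most $C\Lambda n^D2^{-k}\le\eta/4$.

Evaluated at $y+tBv$, the Taylor polynomial has degree less than $k$ in $(y,B)$ and degree less than $k$ in $t$. After integration over $v$, the modified integral is thus a bilinear form in the two families of moments
\[
\int_G(y,B)^\gamma\,d\mu_\beta\quad(|\gamma|<k),\qquad\qquad\int_I t^jg(t)\,dt\quad(j<k+2D).
\]
Its coefficients do not depend on $u$. Since $\log(n\Lambda/\eta)\le k$, the coefficients, their number, and the moments are all bounded by $\exp(Ck^2)$. Suppose that the moments of $u$ and $\tilde u$ agree up to $\exp(-C'k^2)$, with $C'$ large. Then the values of the bilinear form differ by at most $\eta/2$ for every $i$, and hence $\av{u-\tilde u}\le\eta$.

It remains to count. Listing the cells that meet $Z$ takes $\lesssim h^{-e}k$ bits. There are $\lesssim h^{-e}k^p$ moments of the first kind on these cells, and $\lesssim h^{-1}k$ moments of the second kind. Each is stored with $\lesssim k^2$ bits. The total is $\lesssim h^{-e}k^{p+2}\lesssim n^ek^{e+p+2}$, and $e+p+2\le A$.
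\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:proof1}

\subsection{Proof sketch}

After passing to a small cube $Q$, we may assume that all sets stay away from $Q$. By Lemma \ref{lem:count}, it then suffices to show that a single term has entropy $o(n^D)$ at precision of order $n^{-s}$.

One dimension is saved because a distance function is determined on $Q$ by its values on $\partial Q$. The difficulty is that $g\circ\rho$ depends on $\rho$ in an uncontrolled way when $g$ has no prescribed modulus of continuity. Lemmas \ref{lem:norm} and \ref{lem:euclid} show that its local averages are nevertheless stable. This settles $s=0$ and $s=1$.

For large $s$ we cannot afford to encode $\rho$ itself. Instead, we decompose $Q$ into normal segments and apply Proposition \ref{prop:moments}. This requires that no segment ends inside $Q$. In the plane, we show that differentiability of the sum forces this on a smaller cube.

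\subsection{Proof details}

Fix a norm $\N{\cdot}$, a cube $Q$, and $R\geq1$. Let $\CK_{Q,R}$ consist of the functions $g\circ\rho_\CC$ on $Q$ for which $g$ is continuous, $|g|\le R$, and $1/R\le\rho_\CC\le R$ on $Q$. The segment from $x\in Q$ to a nearest point crosses $\partial Q$, so
\begin{equation}\label{eq:boundary}
\rho_\CC(x)=\min_{y\in\partial Q}\big(\rho_\CC(y)+\N{x-y}\big),\qquad x\in Q.
\end{equation}
Two such distance functions that are $\varepsilon$-close on $\partial Q$ are therefore $\varepsilon$-close on $Q$.

\begin{lemma}\label{lem:norm}
For every norm and $\eta\in(0,1]$, we have $H_n(\CK_{Q,R},\eta)\lesssim(n/\eta^2)^{D-1}$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_\CC$. We first show that
\begin{equation}\label{eq:dilate}
\av{g(\lambda\rho)-g(\rho)}\lesssim n(1-\lambda)\qquad\text{for }1-1/n\le\lambda\le1.
\end{equation}
Since $g$ is continuous, we may assume by approximation that $\CC$ is finite. Order its points, and let $\pi(x)$ be the first nearest point of $x$. Following Kneser's treatment of parallel sets \cite{Kn}, put
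\[
T(x)=\pi(x)+\lambda(x-\pi(x)).
\]
By the triangle inequality, $\rho\circ T=\lambda\rho$, and every nearest point of $T(x)$ is a nearest point of $x$. Hence $\pi\circ T=\pi$. So $T$ is injective, and it is a homothety of ratio $\lambda$ on each fiber of $\pi$. It follows that
\[
\int g(\lambda\rho)\,\lambda^D\varphi_i\circ T=\int_{T(\R^D)}g(\rho)\,\varphi_i.
\]
Let $\kappa_i=\N{\varphi_i-\lambda^D\varphi_i\circ T}_{L_1}$. The same identity with $g=1$ shows that $\varphi_i$ has mass at most $\kappa_i$ outside $T(\R^D)$. Thus $|\int(g(\lambda\rho)-g(\rho))\varphi_i|\le2R\kappa_i$.

If $x$ or $T(x)$ lies in $Q$, then $|T(x)-x|\lesssim1-\lambda$. So the integrand defining $\kappa_i$ is $\lesssim n^{D+1}(1-\lambda)$ and is supported in a ball of radius $\lesssim1/n$. This proves \eqref{eq:dilate}.

Now let $\theta=c\eta/n$ and $\bar g(t)=\theta^{-1}\int_{1-\theta}^1g(\lambda t)\,d\lambda$. By \eqref{eq:dilate}, $\av{\bar g(\rho)-g(\rho)}\le\eta/4$. On $[1/R,R]$, the function $\bar g$ has Lipschitz constant $\lesssim1/\theta$. It therefore suffices to specify $\bar g$ up to $c\eta$ and $\rho|_{\partial Q}$ up to $c\theta\eta$. By Lemma \ref{lem:classical}, the entropy is $\lesssim(\theta\eta)^{-1}+(\theta\eta)^{-(D-1)}$.
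\end{proof}

\begin{lemma}\label{lem:euclid}
For the Euclidean norm and $\eta\in(0,1]$,
\[
H_n(\CK_{Q,R},\eta)\lesssim(n/\eta)^{(D-1)/2}+n\eta^{-1/2}+\eta^{-1}.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:dist}, $|\nabla\rho|=1$ almost everywhere in $Q$, and $\Delta\rho$ is a measure on the interior of $Q$ with $\Delta\rho\le DR$. Thus $|\Delta\rho|\le2DR-\Delta\rho$, and every test function $\psi\geq0$ satisfies
\[
\int\psi\,d|\Delta\rho|\le2DR\N{\psi}_{L_1}+\N{\nabla\psi}_{L_1}.
\]
Taking $\psi=\varphi_i$ gives $\int\varphi_i\,d|\Delta\rho|\lesssim n$. Taking cutoffs that increase to $1$ shows that $|\Delta\rho|$ has total mass $\lesssim1$. For Lipschitz $v$ we have
\begin{equation}\label{eq:parts}
\int\varphi_i\nabla v\cdot\nabla\rho=-\int v\varphi_i\,d\Delta\rho-\int v\,\nabla\varphi_i\cdot\nabla\rho,
\end{equation}
and the right side is $O(n\N{v}_{L_\infty(Q)})$. Let $\Gamma''=g$ with $\Gamma(0)=\Gamma'(0)=0$.

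\noindent\textbf{1. Dependence on the set.}
Let $\tilde\rho$ be a second distance function as in the definition of $\CK_{Q,R}$, and put $v=\Gamma'(\rho)-\Gamma'(\tilde\rho)$. Since both gradients have unit length,
\[
2\big(g(\rho)-g(\tilde\rho)\big)=\nabla v\cdot(\nabla\rho+\nabla\tilde\rho)+\tfrac12\big(g(\rho)-g(\tilde\rho)\big)|\nabla\rho-\nabla\tilde\rho|^2
\]
almost everywhere. The last term is bounded in modulus by $R\,\nabla(\rho-\tilde\rho)\cdot(\nabla\rho-\nabla\tilde\rho)$. We integrate against $\varphi_i$ and apply \eqref{eq:parts} to $v$ and to $\rho-\tilde\rho$. This gives
\[
\av{g(\rho)-g(\tilde\rho)}\lesssim n\N{\rho-\tilde\rho}_{L_\infty(Q)}.
\]
By \eqref{eq:boundary}, it suffices to specify $\rho$ up to $c\eta/n$ on each facet of $Q$. Since $\rho-R|\cdot|^2/2$ is concave, the entropy of this choice is $\lesssim(n/\eta)^{(D-1)/2}$.

\noindent\textbf{2. Dependence on the profile.}
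Taking $v=\Gamma'(\rho)$ in \eqref{eq:parts} and integrating by parts once more gives
\[
\int g(\rho)\varphi_i=-\int\Gamma'(\rho)\varphi_i\,d\Delta\rho+\int\Gamma(\rho)\,\Delta\varphi_i.
\]
The functions $\Gamma$ form a bounded subset of $C^2([0,R])$. If two of them differ by at most $\varepsilon\le1$, then their derivatives differ by $\lesssim\sqrt\varepsilon$, by Landau's inequality. Since $n^{-D}\sum_i\varphi_i\lesssim1$, we obtain
\[
\av{g(\rho)-\tilde g(\rho)}\lesssim\sqrt\varepsilon+n^2\varepsilon.
\]
So it suffices to specify $\Gamma$ up to $\varepsilon=c\min\{\eta^2,\eta/n^2\}$. The entropy of this choice is $\lesssim\varepsilon^{-1/2}$.
\end{proof}

We turn to the case in which the medial axis is absent.

\begin{lemma}\label{lem:rays}
Fix a ball $V=B_{2\tau}(x_0)$ and a cube $Q\subset B_{\tau/10}(x_0)$. If $V$ misses $\CC\cup\Med(\CC)$ and $|g|\le\Lambda$, then $g\circ\rho_\CC\in\CR_\Lambda$, with $m=1$, $e=D-1$, and $R$ depending only on $V$.
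\end{lemma}
\begin{proof}
Write $\rho=\rho_\CC$ and $\nu=\nabla\rho$. For $y\in B_\tau(x_0)$, part 3) of Lemma \ref{lem:dist} gives $\rho(y\pm\tau\nu(y))=\rho(y)\pm\tau$. We compare $\rho(x)$ with these two values, using that $\rho$ is $1$-Lipschitz and that $|\xi\pm\tau\nu|\le\tau\pm\nu\cdot\xi+|\xi|^2/(2\tau)$. The result is
\[
|\rho(x)-\rho(y)-\nu(y)\cdot(x-y)|\le\frac{|x-y|^2}{2\tau}\qquad\text{for all }x\in\R^D.
\]
For $y,y'\in B_\tau(x_0)$ and $|\xi|=|y-y'|$, apply this to the pairs $(y'+\xi,y')$, $(y'+\xi,y)$ and $(y',y)$. We get $|(\nu(y')-\nu(y))\cdot\xi|\le3|\xi|^2/\tau$. So $\nu$ is $3/\tau$-Lipschitz on $B_\tau(x_0)$.

Let $t_0=\rho(x_0)-\tau/10$ and $Y=\{y\in B_{3\tau/10}(x_0):\rho(y)=t_0\}$. On this ball $\nu\cdot\nu(x_0)>1/2$. Hence $Y$ is a $C^1$ hypersurface contained in a $2$-Lipschitz graph. Its area is $\lesssim1$, and $Z=\{(y,\nu(y)):y\in Y\}$ meets $\lesssim h^{-(D-1)}$ grid cells of side $h$.

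By part 3) of Lemma \ref{lem:dist}, the map $(y,w)\mapsto y+w\nu(y)$ is injective on $Y\times[-\tau/5,\tau/5]$, and $\rho=t_0+w$ at the image point. The image contains $Q$, and points of $Q$ have $w>0$. The Jacobian is $\det(I+w\,d\nu_y)$, where $d\nu_y$ is the tangential derivative. It is positive because $\N{w\,d\nu_y}\le3/5$. For $\psi$ supported in $Q$, the area formula gives
\[
\int g(\rho)\psi=\int_Y\int_{|w|\le\tau/5}\psi(y+w\nu(y))\,g(t_0+|w|)\det(I+w\,d\nu_y)\,dw\,dy.
\]
The determinant is a polynomial in $w$ with bounded coefficients. Expanding it yields \eqref{eq:mixture}, with the profile $t\mapsto g(t_0+t)$ extended by zero for $t>\tau/5$.
\end{proof}

In the plane, the hypothesis of Lemma \ref{lem:rays} can always be arranged.

\begin{proposition}\label{prop:plane}
Let $D=2$, and let $f\in C^1(\Omega)$ be locally representable for the Euclidean norm. Then $f$ agrees on some disc with a distance sum whose medial axes miss that disc.
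\end{proposition}
\begin{proof}
Consider all representations of $f$, on any disc, as a constant plus $M\geq0$ terms $g_\ell\circ\rho_\ell$, where $\rho_\ell=\rho_{\CC_\ell}$. Choose one with $M$ minimal. We may assume $M\geq1$ and absorb the constant into $g_1$. By minimality, no term is constant on a subdisc, and no relation $\rho_k=\pm\rho_\ell+\text{const}$ with $k\ne\ell$ holds on a subdisc. In particular no $\CC_\ell$ contains a subdisc, so we can shrink the disc until it has positive distance from all $\CC_\ell$.

\noindent\textbf{1. Transversality.}
Call a point regular if all $\rho_\ell$ are differentiable there. Almost every point is regular. Near a regular point $x$, all elements of $N_{\CC_\ell}$ are close to $\nabla\rho_\ell(x)$.

Let $k\ne\ell$. If $\nabla\rho_k=\pm\nabla\rho_\ell$ at all regular points, then the sign is constant near any one of them, which contradicts minimality. So after shrinking the disc, these gradients are nowhere parallel. After shrinking again, they are either nowhere orthogonal, or $\nabla\rho_k=\pm\nabla^\perp\rho_\ell$ almost everywhere with a fixed sign. In the second case $\rho_k$ and $\rho_\ell$ are harmonic, hence smooth, and their medial axes miss the disc.

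Having done this for all pairs, fix a regular point $x_0$ and put $\nu_\ell=\nabla\rho_\ell(x_0)$. Pass to a disc around $x_0$ on which $N_{\CC_\ell}\subset B_\epsilon(\nu_\ell)$ for all $\ell$, where $\epsilon$ is small in terms of $\nu_1,\ldots,\nu_M$. There $\rho_\ell(x)-\nu_\ell\cdot x$ is $\epsilon$-Lipschitz. Consequently $(\rho_\ell,\nu_\ell^\perp\cdot x)$ and $(\rho_\ell,\rho_k)$, for $k\ne\ell$, are bi-Lipschitz charts.

\noindent\textbf{2. The outer functions are Lipschitz.}
Fix $\ell$ and a test function $\psi\geq0$ on the disc with $\psi=1$ near $x_0$. Let $k\ne\ell$. The field $X=g_k(\rho_k)\nabla^\perp\rho_k$ is the rotated gradient of a Lipschitz function, so it is bounded and divergence free. The function $J=\nabla^\perp\rho_k\cdot\nabla\rho_\ell$ is bounded away from zero, so $\psi/J$ has bounded variation by Lemma \ref{lem:dist}. For $\chi\in C_c^1(\R)$, mollifying $\psi/J$ and integrating by parts gives
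\[
\Big|\int\psi\,g_k(\rho_k)\chi'(\rho_\ell)\Big|=\Big|\int\frac{\psi}{J}\,X\cdot\nabla(\chi\circ\rho_\ell)\Big|\le C\N{\chi}_\infty.
\]
For $F\in\{1,f\}$, the field $\psi F\nabla\rho_\ell$ has bounded variation, so likewise
\[
\Big|\int\psi F\chi'(\rho_\ell)\Big|=\Big|\int\psi F\,\nabla\rho_\ell\cdot\nabla(\chi\circ\rho_\ell)\Big|\le C\N{\chi}_\infty.
\]
Let $q$ be the density of the image of $\psi\,dx$ under $\rho_\ell$. Together with the identity
\begin{equation}\label{eq:solve}
g_\ell\circ\rho_\ell=f-\sum_{k\ne\ell}g_k\circ\rho_k,
\end{equation}
these bounds show that $q$ and $g_\ell q$ have bounded variation. Near $\rho_\ell(x_0)$, the density $q$ is bounded below by a positive constant. Hence $g_\ell$ has bounded variation there, and this holds for every $\ell$.

Now let $x(t,\sigma)$ be the inverse of the chart $(\rho_\ell,\nu_\ell^\perp\cdot x)$. Subtract \eqref{eq:solve} at $x(t,\sigma)$ from \eqref{eq:solve} at $x(t+h,\sigma)$, and average over $\sigma$ in a short fixed interval. For $k\neq\ell$, the argument of $g_k$ moves by at most $Ch$, and $\sigma\mapsto\rho_k(x(t,\sigma))$ is bi-Lipschitz uniformly in $t$. Therefore
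\[
|g_\ell(t+h)-g_\ell(t)|\le Ch+C\sum_{k\ne\ell}\int|Dg_k|\big([\xi-Ch,\xi+Ch]\big)\,d\xi\le C'h,
\]
where $\xi$ ranges over a short interval around $\rho_k(x_0)$. After shrinking the disc around $x_0$, each $g_\ell$ is Lipschitz on the range of $\rho_\ell$.

\noindent\textbf{3. Singularities cannot cancel.}
Suppose that $\Med(\CC_\ell)$ meets the disc. By Step 1, $\nu_k\cdot\nu_\ell\ne0$ for all $k$. By part 4) of Lemma \ref{lem:dist}, the disc contains a nonconstant Lipschitz arc $\gamma$ in $\Med(\CC_\ell)$, which we parametrize by length.

For almost every $\sigma$, the arc and all functions $\rho_k\circ\gamma$ are differentiable at $\sigma$. If $z\in\CC_k$ is nearest to $\gamma(\sigma)$, then $|\gamma-z|-\rho_k\circ\gamma$ has a minimum at $\sigma$. Thus
\begin{equation}\label{eq:tangent}
\nu\cdot\gamma'(\sigma)=(\rho_k\circ\gamma)'(\sigma)\qquad\text{for all }\nu\in N_{\CC_k}(\gamma(\sigma)).
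\end{equation}
If $\gamma(\sigma)\in\Med(\CC_k)$, this applies to two distinct unit vectors $\nu,\nu'$ near $\nu_k$. Since we are in the plane, $\gamma'(\sigma)$ is then parallel to $\nu+\nu'$, and so it is close to $\pm\nu_k$. This happens for $k=\ell$, and therefore for no other $k$. So every $\rho_k$ with $k\ne\ell$ is differentiable at $\gamma(\sigma)$.

Moreover, \eqref{eq:tangent} shows that $(\rho_k\circ\gamma)'$ is close to $\pm\nu_k\cdot\nu_\ell\ne0$ almost everywhere, for all $k$. Preimages of null sets under $\rho_k\circ\gamma$ are thus null. So for almost every $\sigma$, each $g_k$ is differentiable at $\rho_k(\gamma(\sigma))$. By \eqref{eq:solve}, $g_\ell\circ\rho_\ell$ is then differentiable at $\gamma(\sigma)$, although $\rho_\ell$ is not. This forces $g_\ell'(\rho_\ell(\gamma(\sigma)))=0$.

Hence the Lipschitz function $g_\ell\circ\rho_\ell\circ\gamma$ is constant, while $\rho_\ell\circ\gamma$ is not. So $g_\ell$ is constant on an open interval in the range of $\rho_\ell$. The $\ell$-th term is then constant on a subdisc, which contradicts minimality.
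\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $f$ agree with a distance sum on an open set. Boundaries of closed sets are nowhere dense. So this open set contains a ball that, for each $\ell$, either lies in $\CC_\ell$ or misses it. Terms of the first kind are constant on the ball, and we rewrite them as functions of the distance to a far point. We may also assume that each $g_\ell$ is bounded.

In cases 1) and 2), it follows that $f|_Q$ is a sum of $M$ elements of $\CK=\CK_{Q,R}$, for some rational cube $Q$ and some integers $M,R$. In case 3) we may assume that the ball misses all medial axes, by hypothesis or by Proposition \ref{prop:plane}. Lemma \ref{lem:rays} then gives the same conclusion with $\CK=\CR_\Lambda$ for integers $R,\Lambda$. There are countably many choices of these parameters. It remains to show that each choice yields a nowhere dense set of functions $f$.

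Suppose that such a set is dense in a neighborhood of $f_0$. This neighborhood contains $f_0+b$ for all smooth $b$ with $\N{b}_{C^s}<\delta$, for some $\delta>0$. Here $s=0$ in case 1), $s=1$ in case 2), and $s$ is some integer in case 3). Lemma \ref{lem:count} gives
\[
H_n\big(\CK,cn^{-s}/(4M)\big)\geq\frac{n^D}{8M}\qquad\text{for all }n\geq2.
\]
In case 1), the left side is $O(n^{D-1})$ by Lemma \ref{lem:norm}. In case 2), it is $O(n^{D-1}+n^{3/2})$ by Lemma \ref{lem:euclid}. In case 3), it is $O(n^{D-1}\log^An)$ by Proposition \ref{prop:moments}. Each bound gives a contradiction as $n\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{sec:proof2}

The lower bound follows once we write each term in the form \eqref{eq:mixture}, now with $Q=\Omega$.

\begin{lemma}\label{lem:tube}
Let $\CM$ be admissible, and let $g,a$ be Borel functions with $|g|\le\Lambda$ and $|a|\le1$. Then $(a\circ\pi_\CM)(g\circ\rho_\CM)\in\CR_\Lambda$, with $m=D-d$, $e=d$, and $R$ depending only on $D$ and $r$. If $\CM$ is affine and $a=1$, the entropy bound of Proposition \ref{prop:moments} holds for these functions with $e=1$.
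\end{lemma}
\begin{proof}
Let $Y=\pi_\CM(\Omega)$, which lies in a fixed ball. The reach bound implies that $Y$ has volume $\lesssim1$ and can be covered by $\lesssim h^{-d}$ balls of radius $h$. It also implies that the normal space depends on $y\in\CM$ with Lipschitz constant $\lesssim1$ \cite{NSW,BLW}. Split the Grassmannian into finitely many Borel pieces, each with a Lipschitz choice of orthonormal frame. This yields normal frames $B(y)\in\R^{D\times m}$ such that $Z=\{(y,B(y)):y\in Y\}$ meets $\lesssim h^{-d}$ grid cells of side $h$.

The map $(y,w)\mapsto y+B(y)w$ is injective for $y\in Y$ and $|w|\le r$, and its image contains $\Omega$. At the image point, $\pi_\CM=y$ and $\rho_\CM=|w|$. The volume element is $\det(I-S_{y,w})\,dw\,dy$, where $S_{y,w}$ is the shape operator in the direction $B(y)w$. This operator is linear in $w$ and has norm at most $1/2$. So the determinant is positive, and it is a polynomial $\sum_{|\beta|\le d}c_\beta(y)w^\beta$ with bounded coefficients. We obtain \eqref{eq:mixture} by setting $g=0$ beyond $r$ and taking for $\mu_\beta$ the image of $a(y)c_\beta(y)\,dy$ on $Z$.

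If $\CM$ is affine and $a=1$, choose $y\in Y$ and an orthogonal matrix $(B',B)$ whose first $d$ columns are tangent to $\CM$. Then
\[
\int g(\rho_\CM)\psi=\int_{\xi\in\R^d,\,|\xi|\le D}\int_{|w|\le r}\psi(y+B'\xi+Bw)\,g(|w|)\,dw\,d\xi.
\]
For $\psi=\varphi_i$, this expression is $C\Lambda n^{D+1}$-Lipschitz in $(y,B',B)$. These parameters can therefore be stored with $\lesssim\log(n\Lambda/\eta)$ bits. Once they are fixed, the Taylor expansion in the proof of Proposition \ref{prop:moments} leaves only the $\lesssim h^{-1}k$ moments of $g$ to be stored. This gives the bound with $e=1$.
\end{proof}

\paragraph{Proof of the lower bounds}
Let $\CK$ be the class of single terms, and let $e=d$, or $e=1$ in the affine case. Take
\[
n=\Big\lceil K\big(M\log^A(M\Lambda)\big)^{1/(D-e)}\Big\rceil,
\]
and let $\eta=cn^{-s}$ be as in Lemma \ref{lem:count}, with $f_0=0$ and $\delta=1$. For a large constant $K$, Lemma \ref{lem:tube} and Proposition \ref{prop:moments} give
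\[
MH_n\big(\CK,\eta/(4M)\big)\le CMn^e\log^A(M\Lambda)\log^AK<n^D/8.
\]
By Lemma \ref{lem:count}, some $f$ with $\N{f}_{C^s}\le1$ has distance at least $\eta/8$ from all sums of $M$ terms. This proves \eqref{eq:lower} and its two variants.\qed

\paragraph{Proof of the upper bound}
Let $m=D-d$ and write $x=(y,z)\in\R^d\times\R^m$. We will store the dependence of $f$ on $y$ in small deformations of parallel $d$-planes.

Extend $f$ to $\R^D$ with $C^s$ norm $\lesssim1$, integrate in $z_1$, and multiply by a smooth cutoff. This gives a compactly supported $F$ with $\partial_{z_1}F=f$ on $\Omega$ and $\N{F}_{C^s}+\N{\partial_{z_1}F}_{C^s}\lesssim1$. Let $\Psi$ be a real Schwartz function whose Fourier transform equals $1$ near the origin and is supported in the unit ball. Then $F_n=F*n^D\Psi(n\,\cdot)$ satisfies
\[
\N{f-\partial_{z_1}F_n}_{L_\infty(\Omega)}\lesssim n^{-s},\qquad\N{F_n}_{C^1}\lesssim1,\qquad\N{F_n}_{C^2}\lesssim n.
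\]
Let $\Phi(z)=\phi(|z|)$ be a real radial Schwartz function on $\R^m$ whose Fourier transform equals $1$ on $B_1(0)$ and vanishes outside $B_2(0)$. Put $a_j(y)=F_n(y,j/n)$ for $j\in\Z^m$. Poisson summation gives $F_n(y,z)=\sum_ja_j(y)\Phi(nz-j)$. We differentiate and use the rapid decay of $\nabla\Phi$ to discard distant terms. On $\Omega$, this yields
\begin{equation}\label{eq:sampling}
f(y,z)=\sum_{j/n\in[-1,2]^m}n\,a_j(y)\,(\partial_1\Phi)(nz-j)+O(n^{-s}).
\end{equation}

Let $\lambda=cn^{-s-m-2}$, let $\mathbf e_1$ be the first unit vector of $\R^m$, and define
\[
\mathcal P_j=\R^d\times\{j/n\},\qquad\CM_j=\big\{(y,\ j/n-\lambda a_j(y)\mathbf e_1):y\in\R^d\big\}.
\]
The graph of a map whose second derivative is bounded by $\kappa$ has reach at least $1/\kappa$, by \cite[Theorem 4.18]{Fe}. So both manifolds are admissible if $c$ is small.

The distance to an $L$-Lipschitz graph lies between $(1+L^2)^{-1/2}$ and $1$ times the vertical distance. Hence $\rho_{\CM_j}(y,z)=|z-j/n+\lambda a_j(y)\mathbf e_1|+O(\lambda^2)$ on $\Omega$. Since $\phi$ is Lipschitz, Taylor's formula for $\Phi$ gives
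\[
\frac{\phi(n\rho_{\CM_j})-\phi(n\rho_{\mathcal P_j})}{\lambda}=n\,a_j(y)\,(\partial_1\Phi)(nz-j)+O(n^2\lambda).
\]
Inserting this into \eqref{eq:sampling}, we obtain a distance sum with $2(3n+1)^m$ terms and error $\lesssim n^{-s}$. Choose the largest $n$ with $2(3n+1)^m\le M$. The outer functions are bounded by $Cn^{s+m+2}\le CM^{s+3}$, which is at most $\Lambda$ for large $M$. For bounded $M$, the zero function suffices.\qed

\section{Conclusion and future directions}\label{sec:concl}

The distance model of \cite{CK} remains a real restriction when all its regularity assumptions are removed, although two terms already approximate every continuous function. Under a reach condition, the number of terms needed for a smooth target is governed by the codimension of the sets.

Three questions remain open. For $D\geq3$ we do not know whether Theorem \ref{thm:exact} holds in $C^\infty$ for arbitrary closed sets. Step 3 in the proof of Proposition \ref{prop:plane} breaks down there, because distance functions with transversal gradients can share a singular hypersurface. Second, our method gives no real-analytic counterexample, since that would require exponentially small precision in Proposition \ref{prop:moments}. Finally, we do not know whether the logarithm and the dependence on $\Lambda$ can be removed from \eqref{eq:lower}.

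\section{Appendix}
\subsection{Proof of Proposition \ref{prop:two}}

\noindent\textbf{1. Two terms suffice.}
Choose $F\in C_c^\infty(\R^D)$ with $|\partial_1F-f|\le\varepsilon/2$ on $\Omega$. For small $\lambda>0$, let $u(x)=x_1-\lambda F(x)$ and $h=\lambda^2$. Then $1/|\nabla u|=1+\lambda\partial_1F+O(\lambda^2)$. Consider the interlaced families of hypersurfaces
\[
\CC_1=u^{-1}(2h\Z),\qquad\CC_2=u^{-1}(h+2h\Z).
\]
Since $u$ has bounded second derivatives and $|\nabla u|\geq1/2$, Taylor's formula gives
\[
\rho_{\CC_1}(x)=\frac{\dist(u(x),2h\Z)}{|\nabla u(x)|}+O(h^2),
\]
and similarly for $\CC_2$. The two numerators add up to $h$. Therefore
\[
\frac{\rho_{\CC_1}+\rho_{\CC_2}-h}{\lambda h}=\partial_1F+O(\lambda).
\]
Fix $\lambda$ so that this error is at most $\varepsilon/4$. Then replace each $\CC_\ell$ by a sufficiently fine finite net of its part within distance $1$ of $\Omega$.

\noindent\textbf{2. One term does not suffice.}
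Suppose that $g_k\circ\rho_{\CC_k}\to f$ uniformly on $\Omega$, where $f(x)=x_1^2+x_2$. The oscillation of $f$ on $\CC_k\cap\Omega$ tends to zero. So along a subsequence, all $\CC_k$ miss a fixed ball $B_{2\tau}(x)\subset\Omega$. Let $z_k\in\CC_k$ be nearest to $x$. We may assume that $\nu_k=(x-z_k)/|x-z_k|$ converges to some $\nu$.

Let $0<t<\tau$, and let $w\perp\nu_k$ with $|w|<t$. The bounds $\rho_{\CC_k}(x)-|x-x'|\le\rho_{\CC_k}(x')\le|x'-z_k|$ give
\[
|\rho_{\CC_k}(x-t\nu_k+w)-\rho_{\CC_k}(x-t\nu_k)|\le|w|^2/(2t).
\]
So the value of $g_k\circ\rho_{\CC_k}$ at $x-t\nu_k+w$ is also taken on the segment $[z_k,x]$, within $|w|^2/(2t)$ of $x-t\nu_k$. In the limit,
\[
|f(x-t\nu+w)-f(x-t\nu)|\lesssim|w|^2/t\qquad\text{for small }w\perp\nu.
\]
Hence $\nabla f(x-t\nu)=(2(x_1-t\nu_1),1,0,\ldots,0)$ is parallel to $\nu$ for all $t\in(0,\tau)$. This forces $\nu_1=0$ and then $x_1=0$, which is impossible at an interior point of $\Omega$.\qed

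\begin{thebibliography}{99}\small
\bibitem{AC} P. Albano and P. Cannarsa. Structural properties of singularities of semiconcave functions. \emph{Ann. Scuola Norm. Sup. Pisa} 28, 1999.
\bibitem{BLW} J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
\bibitem{Br} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{CK} A. Cloninger and T. Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. arXiv:2008.02545, 2020.
\bibitem{Fe} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{Fr} B. L. Fridman. An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions. \emph{Dokl. Akad. Nauk SSSR} 177, 1967.
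\bibitem{GSSV} P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. Preprint, 2024.
\bibitem{GV} S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 2001.
\bibitem{Ho} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{Ke} S. Keiper. Approximation of generalized ridge functions in high dimensions. \emph{J. Approx. Theory} 245, 2019.
\bibitem{Kn} M. Kneser. \"Uber den Rand von Parallelk\"orpern. \emph{Math. Nachr.} 5, 1951.
\bibitem{Ko} A. N. Kolmogorov. On the representation of continuous functions of many variables by superpositions of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.
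\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{La} M. Laczkovich. A superposition theorem of Kolmogorov type for bounded continuous functions. arXiv:2104.13696, 2021.
\bibitem{Ma99} V. E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory} 99, 1999.
\bibitem{Ma03} V. E. Maiorov. On best approximation of classes by radial functions. \emph{J. Approx. Theory} 120, 2003.
\bibitem{MM} C. Mantegazza and A. C. Mennucci. Hamilton--Jacobi equations and distance functions on Riemannian manifolds. \emph{Appl. Math. Optim.} 47, 2003.
\bibitem{NL} T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.
\bibitem{NSW} P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
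\bibitem{SCTW} L. Song, Z. Cheng, J. D. Toscano, and L.-L. Wang. Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392, 2025.
\bibitem{Vi} A. G. Vitushkin. On Hilbert's thirteenth problem. \emph{Dokl. Akad. Nauk SSSR} 95, 1954.
\bibitem{VH} A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys} 22, 1967.
\bibitem{WM} Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.
\end{thebibliography}

\end{document}
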